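\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\sph}{\mathbb S^{d-1}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Exact Convergence Criteria for Gibbsian Polar Slice Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sch\"ar, Habeck and Rudolf introduced three variants of Gibbsian polar slice sampling and proved that an idealized one converges from almost every initial value if the target density is strictly positive. We give a necessary and sufficient condition for convergence. It applies to every Borel density, to all three variants, and to every initial value at which the algorithm is defined. We then prove geometric convergence without symmetry or convexity assumptions. For a large class of regression posteriors, including those with independent Cauchy priors, convergence is geometric if and only if the target has a finite moment of some positive order. On Neal's funnel it is not geometric.
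\end{abstract}

\section{Introduction}

Posterior distributions are usually known only through an unnormalized density, and they are often neither symmetric nor log-concave nor light-tailed. A sampler that treats the density as a black box should have guarantees that need none of these properties. Throughout, $d\ge2$ and the target is
\[
\nu(A)=\frac{\int_A\varrho(x)\,\dd x}{\int_{\R^d}\varrho(x)\,\dd x},
\]
where $\varrho\colon\R^d\to[0,\infty)$ is Borel measurable with positive and finite integral. In polar coordinates $x=r\theta$, the unnormalized density with respect to $\dd r\,\sigma(\dd\theta)$, where $\sigma$ is the surface measure on $\sph$, is
\[
p(x):=\norm{x}^{d-1}\varrho(x).
\]

Polar slice sampling (PSS) \cite{RR02} draws a threshold $t$ uniformly from $(0,p(x))$ and then draws $(r,\theta)$ uniformly from $\{p>t\}$. The second step is rarely feasible. Sch\"ar, Habeck and Rudolf \cite{SHR} split it into a direction update and a radius update, which led them to three variants of \emph{Gibbsian polar slice sampling} (GPSS). Their convergence theorem \cite[Theorem~3.2]{SHR} states that, for strictly positive $\varrho$, the 2nd variant converges in total variation from $\nu$-almost every initial value. The 3rd variant, which is the one used in practice, is covered only if its radius update happens to be an exact draw. Geometric convergence is left as a question. Rudolf and Sch\"ar \cite{RS26} recently answered it, with dimension-independent rates, for two classes of rotationally invariant targets.

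We first determine exactly when each variant converges, with no assumption on $\varrho$. We then show that a decay condition along rays implies geometric convergence, whatever the shape of the level sets, and that the condition is necessary if their eccentricity is bounded. Independent Cauchy priors, suggested as a use case in \cite{SHR}, can violate this condition. We treat them by a second exact criterion. The other use case suggested there is targets with funnels, and we show that geometric convergence fails for the standard example.

Section~\ref{sec:gpss} recalls the algorithms and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:examples} treats concrete targets, and Section~\ref{sec:discussion} concludes. The appendices contain the proofs.

\section{Gibbsian Polar Slice Sampling}\label{sec:gpss}

An iteration from $x=r\theta\in G:=\{p>0\}$ draws $t$ uniformly from $(0,p(x))$, then a direction $\theta'$, then a radius $r'$, and returns $r'\theta'$. The variants of \cite{SHR} are as follows.

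\subsection*{Variant 1}
The direction is uniform on $\{\theta':p(r\theta')>t\}$. The radius is uniform on $\{r'>0:p(r'\theta')>t\}$.

\subsection*{Variant 2}
Draw $y$ uniformly among the unit vectors orthogonal to $\theta$. Put $\theta'=\theta\cos\omega+y\sin\omega$, where $\omega$ is uniform among the angles with $p(r\theta')>t$. The radius is drawn as in Variant~1.

\subsection*{Variant 3: The Concrete Algorithm}
Both draws of Variant~2 are replaced by Neal's \emph{shrinkage procedure} \cite{Neal}. Given a bracket around the current point, it proposes a uniform point of the bracket. A proposal in the slice is returned. Otherwise the bracket is cut at the proposal, the part containing the current point is kept, and the step is repeated.

For the angle, the current point is $0$ and the first bracket is $(-a,2\pi-a)$, with $a$ uniform on $(0,2\pi)$. For the radius, the first bracket is found by \emph{stepping-out} with a parameter $w\in(0,\infty)$. One starts with $(r-uw,\,r+(1-u)w)$, where $u$ is uniform on $(0,1)$, and moves each endpoint outwards in steps of length $w$ until it is not in the slice. The left endpoint is truncated at $0$.

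For Variants 1 and 2 we put $w:=\infty$.

\section{Validation -- Exact Criteria}\label{sec:theory}

All statements hold for each of the three variants, and in Variant~3 for every $w$. They are proved in Appendix~\ref{app:proofs}.

For a general density, a slice may have measure zero or infinity, and a loop may run forever. Let $Q(x,A)$ be the probability that an iteration from $x\in G$ is defined, terminates, and returns a point of $A$. Call $x$ \emph{admissible} if $Q(x,G)=1$.

\begin{theorem}\label{thm:inv}
For every target density, $\nu$-almost every point is admissible, $\nu Q=\nu$, and $Q(x,\cdot)\ll\nu$ for all $x\in G$. If $\varrho$ is lower semicontinuous, every $x\in G$ is admissible.
\end{theorem}

Thus a chain with an admissible initial value is almost surely defined for all time.

\begin{theorem}\label{thm:conv}
For every target density the following are equivalent.
\begin{enumerate}
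\item[(i)] $\norm{Q^n(x,\cdot)-\nu}_{\mathrm{tv}}\to0$ for every admissible $x$.
\item[(ii)] $\norm{Q^n(x,\cdot)-\nu}_{\mathrm{tv}}\to0$ for $\nu$-almost every $x$.
\item[(iii)] Every Borel set $E\subset(0,\infty)$ with $0<\nu(\norm x\in E)<1$ satisfies
\begin{equation}\label{eq:conn}
\int_E\int_{(0,\infty)\setminus E}\ind_{\{|r-r'|<w\}}\int_{\sph}\varrho(r\theta)\varrho(r'\theta)\,\sigma(\dd\theta)\,\dd r'\,\dd r>0.
\end{equation}
\end{enumerate}
\end{theorem}

Condition (iii) holds if $G$ is open and $\{\norm x:x\in G\}$ is an interval. Indeed, if the integral vanished, $\ind_E$ would be almost everywhere constant near each point of that interval. This covers all strictly positive densities. For the uniform distribution on two shells centered at the origin and separated by a gap of width $g$, Variants 1 and 2 converge, and Variant~3 converges exactly when $w>g$.

We turn to rates. Call $\varrho$ \emph{regular} if it is strictly positive and locally Lipschitz. As usual, $Q$ is \emph{geometrically ergodic} if there is $\kappa\in(0,1)$ such that
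\begin{equation}\label{eq:ge}
\sup_n\kappa^{-n}\norm{Q^n(x,\cdot)-\nu}_{\mathrm{tv}}<\infty
\end{equation}
for $\nu$-almost every $x$. Our positive results give the following property, where $L^2_0(\nu)$ is the space of centered square-integrable functions:
\begin{equation}\tag{G}\label{eq:G}
\norm Q_{L^2_0(\nu)\to L^2_0(\nu)}<1,\quad\text{and \eqref{eq:ge} holds for some $\kappa<1$ and every $x\ne0$.}
\end{equation}

\begin{theorem}\label{thm:radial}
Let $\varrho$ be regular and put $F(r):=\nu(\norm x\ge r)$.
\begin{enumerate}
\item[(a)] Property \eqref{eq:G} holds if there are $C,\delta>0$ with
\begin{equation}\label{eq:R}
\varrho(\lambda x)\le C\lambda^{-d-\delta}\varrho(x)\qquad\text{for all }\lambda\ge1,\ \norm x\ge1.
\end{equation}
\item[(b)] Suppose that, for some $c>0$,
\begin{equation}\label{eq:M}
\varrho(\lambda x)\ge c\,\varrho(x)\qquad\text{for all }\lambda\in[1/2,1],\ x\in\R^d.
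\end{equation}
If $Q$ is geometrically ergodic, there are $C,\delta>0$ with $F(\lambda r)\le C\lambda^{-\delta}F(r)$ for all $\lambda,r\ge1$.
\item[(c)] Suppose \eqref{eq:M}, and that for some $c>0$ and $q\ge1$ we have $\varrho(x')\ge c\,\varrho(x)$ whenever $\norm x=q\norm{x'}$. Then $Q$ is geometrically ergodic if and only if \eqref{eq:R} holds for some $C,\delta>0$.
\end{enumerate}
\end{theorem}

The last theorem concerns densities that agree, up to a factor bounded away from $0$ and $\infty$, with a product
\begin{equation}\label{eq:prod}
\varrho_0(x)=\prod_{j=1}^m h_j(z_j(x)).
\end{equation}
Here each $z_j$ is a linear form, or $z_j(x)=\norm{A_jx}$ for a matrix $A_j$. Each $h_j\colon\R\to(0,\infty)$ is continuous, is $C^1$ outside a compact set, and has tail indices
\[
\alpha_j^\pm:=-\lim_{z\to\pm\infty}\frac{z\,h_j'(z)}{h_j(z)}\in(-\infty,\infty].
\]
For $u\ne0$ define
\[
\alpha(u):=\sum_{j:\,z_j(u)>0}\alpha_j^++\sum_{j:\,z_j(u)<0}\alpha_j^-,
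\qquad
V(u):=\{x: z_j(x)=0\text{ whenever }z_j(u)=0\}.
\]

\begin{theorem}\label{thm:prod}
For a regular density of this form the following are equivalent.
\begin{enumerate}
\item[(i)] Property \eqref{eq:G} holds.
\item[(ii)] $Q$ is geometrically ergodic.
\item[(iii)] $\int\norm x^\varepsilon\,\nu(\dd x)<\infty$ for some $\varepsilon>0$.
\item[(iv)] $\alpha(u)>\dim V(u)$ for every $u\neq0$.
\end{enumerate}
\end{theorem}

\section{Related Work}\label{sec:related}

After \cite{SHR}, the closest work is \cite{RS26}. For Variant~3 it proves a spectral gap of at least $1/16$ if $\varrho=e^{-\phi(\norm x)}$ with $\phi$ convex. It proves a gap of at least $(k-1)/(16k)$ if $\varrho=\psi(\norm x)^{-d-k}$ with $k>2$ and $\psi$ convex and strictly increasing. Both profiles are assumed twice differentiable. Our results need no rotational invariance or convexity, allow arbitrarily small tail indices, and include converses. Unlike those of \cite{RS26}, our constants are not explicit and may depend on $d$.

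Rates for ideal slice samplers, including PSS, are given in \cite{RR99,RR02,RS24}. The comparisons in \cite{LR,PRSW} transfer such rates to hybrid samplers through bounds on the mixing within each slice. We do not use such bounds.

The symmetry argument for stepping-out and shrinkage is due to Neal \cite{Neal}. Rigorous versions for related samplers, under semicontinuity assumptions, appear in \cite{HTR,HHKR,DGHR}, and positivity of shrinkage is shown in \cite{HTR}. Appendix~\ref{app:derivation} adapts these ideas to Borel slices and writes GPSS as a product of conditional expectations. Lemma~\ref{lem:proj} and its use are standard for alternating projections \cite{Halperin,BGM}; see \cite{CLM} for Gibbs samplers. Removing exceptional initial values by absolute continuity is also classical \cite{Tierney}.

Our proofs of Poincar\'e inequalities are in the spirit of path comparison \cite{DSC} and of the Lyapunov method \cite{BBCG}. Condition (iv) of Theorem~\ref{thm:prod} is a power-counting condition of the kind used by Weinberg \cite{Weinberg} to decide the convergence of integrals.

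\section{Examples}\label{sec:examples}

\subsection{Log-Concave and Multivariate Cauchy Distributions}
Let $\varrho=\psi^{-d-k}$ be integrable, with $k>0$ and $\psi\colon\R^d\to(0,\infty)$ convex. Then $\psi(x)\to\infty$ as $\norm x\to\infty$. For large $\norm x$ and $\lambda\ge1$, convexity gives $\psi(\lambda x)\ge\lambda(\psi(x)-\psi(0))\ge\lambda\psi(x)/2$. Hence \eqref{eq:R} holds, and so does \eqref{eq:G}.

This class contains every strictly positive log-concave density and every multivariate $t$-distribution, with any center and scale matrix. In particular it contains the Cauchy target of \cite{SHR}, which has $k=1$. Condition \eqref{eq:R} is preserved by finite mixtures, so these are covered too.

\subsection{Bayesian Logistic Regression}
Logistic and probit likelihoods have the form \eqref{eq:prod}, with indices $0$ and $\infty$. So do products of Cauchy, Student, Laplace and Gaussian priors. The likelihood is bounded, so the posterior inherits a moment from the prior. Therefore \eqref{eq:G} holds for every data set, separable or not, and after every fixed invertible affine change of variables. This includes the Cauchy priors of \cite{Gelman}. Heavy-tailed posteriors for separable data are studied numerically in \cite{RS26}, outside the scope of its theory.

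Theorem~\ref{thm:radial} would not suffice here. A product of Cauchy densities decays only like $\norm x^{-2}$ along the axes, so \eqref{eq:R} fails.

\subsection{Neal's Funnel}
The funnel \cite{Neal} is the law under which $x_1\sim\mathcal N(0,9)$ and, given $x_1$, the other coordinates are independent $\mathcal N(0,e^{x_1})$. Its density is regular and all its moments are finite.

\begin{proposition}\label{prop:funnel}
On Neal's funnel, in any dimension $d\ge2$, every variant of GPSS converges from every $x\ne0$, but none is geometrically ergodic.
\end{proposition}

Thus the moment criterion of Theorem~\ref{thm:prod} does not extend to all regular densities.

\section{Discussion}\label{sec:discussion}

Whether GPSS converges depends only on the set $G$ and on $w$. In the classes of Theorems~\ref{thm:radial}(c) and~\ref{thm:prod}, whether it converges geometrically depends only on the tails, and the answer is the same for the implementable variant as for the idealized ones. We have not determined how the spectral gap in Theorem~\ref{thm:prod} depends on the dimension and the data, nor the exact rate on the funnel.

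\appendix

\section{Formal Derivation}\label{app:derivation}

Rescaling $\varrho$ does not change the algorithms, so assume $\int\varrho=1$. Then
\[
\pi:=\ind_{\{0<t<p(r\theta)\}}\,\dd t\,\dd r\,\sigma(\dd\theta)
\]
is a probability measure with $x$-marginal $\nu$. Let $D$ and $R$ be the direction and radius updates, viewed as sub-Markov kernels on pairs $(t,x)$. We write $|\cdot|$ for Lebesgue measure on $\R$. If $\dd y$ is the uniform distribution on the unit vectors orthogonal to $\theta$, then
\begin{equation}\label{eq:sphere}
\sigma(\dd\theta')=c_d\sin^{d-2}(\omega)\,\dd\omega\,\dd y,
\qquad\theta'=\theta\cos\omega+y\sin\omega,\quad0<\omega<\pi.
\end{equation}
Negative angles are reduced to this range by $y\mapsto-y$.

\begin{lemma}\label{lem:shrink}
Let $I$ be a bounded open interval and $L\subset I$ a Borel set. The output of shrinkage with first bracket $I$, slice $L$ and current point $a\in L$ has a sub-probability density
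\begin{equation}\label{eq:s}
s(a,b)=\int\ind_H(a)\ind_H(b)\,\mathfrak m(\dd H),\qquad b\in L.
\end{equation}
The measure $\mathfrak m$ does not depend on $a$ and is carried by intervals with no endpoint in $L$. Moreover $s\ge1/|I|$, and the procedure terminates almost surely if $a$ is a Lebesgue density point of $L$.
\end{lemma}

\begin{proof}
After rejected proposals $b_1,\dots,b_k$, the bracket is the component of $I\setminus\{b_1,\dots,b_k\}$ containing $a$. For any component $H$ of this set, let $H_j$ be the component of $I\setminus\{b_1,\dots,b_j\}$ containing $H$, with $H_0=I$. Give $H$ the weight
\[
\frac1{|H|}\prod_{j=1}^k\frac{\ind_{H_{j-1}\setminus L}(b_j)}{|H_{j-1}|}\,\dd b_j .
\]
For all $a,b\in H\cap L$, this is the density of rejecting $b_1,\dots,b_k$ and then returning $b$. Summing over $k$ and $H$ and integrating gives \eqref{eq:s}. The term $k=0$ equals $1/|I|$.

At a density point $a$, the ratio $|H\cap L|/|H|$ is bounded away from zero over all intervals $H$ with $a\in H\subset I$. So each proposal is accepted with probability bounded away from zero.
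\end{proof}

We now describe each update as a move along a \emph{line} $\ell$, from a position $a$ to a position $b$ in a slice $L=L(t,\ell)$.

\emph{Radius update.} The line is the ray through $\theta$, the position is $a=r$, and $L=\{b>0:p(b\theta)>t\}$. Since $\pi$ is finite, $|L|<\infty$ for almost every $(t,\theta)$. In Variant~3 we include in $\ell$ the grid $\Gamma=r-uw+w\mathbb Z$. Its offset modulo $w$ is uniform, whatever $r$ is. Stepping-out returns the component of $(0,\infty)\setminus(\Gamma\setminus L)$ that contains $r$. The expected number of grid points in $L$ is $|L|/w$. So if $|L|<\infty$, all components are almost surely bounded. We let $\mathfrak m$ be the sum, over the components, of the measures from Lemma~\ref{lem:shrink}.

\emph{Direction update in Variants 2 and 3.} With $a$ uniform on $(0,2\pi)$, put
\[
\gamma(b)=\theta\cos(b-a)+y\sin(b-a),\qquad\ell=(r,\gamma),\qquad L=\{b\in(0,2\pi):p(r\gamma(b))>t\}.
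\]
The first bracket becomes $(0,2\pi)$. For fixed $a$, the map $(\theta,y)\mapsto(\gamma(0),\gamma'(0))$ preserves the uniform distribution on orthonormal pairs. Hence $\gamma$ and $a$ are independent when $\theta$ is uniform.

In both cases, if $(t,x)\sim\pi$, then $(t,\ell,a)$ has law $\ind_L(a)\,\dd a\,\dd t\,\dd\ell$ for a $\sigma$-finite measure $\dd\ell$, and $b$ has a density of the form \eqref{eq:s}. For an exact draw, $\mathfrak m$ is the mass $1/|L|$ at the whole line. We will use the following consequence:
\begin{equation}\label{eq:interval}
\text{if $J\subset L$ is an interval, then $s(a,\cdot)$ is the same for all $a\in J$, and $s(a,\cdot)\le1/|J|$.}
\end{equation}
The first claim holds because no $H$ has an endpoint in $J$. The second follows from $|J|\,s(a,b)=\int_Js(b,a')\,\dd a'\le1$.

\begin{lemma}\label{lem:aug}
Let $(T,X)\sim\pi$ and $K\in\{D,R\}$. Almost surely, the update $K$ is defined and terminates. If $(T,X_K)$ is its result, there is a random element $Z_K$ given which $(T,X)$ and $(T,X_K)$ are independent and identically distributed. In particular $\pi K=\pi$.
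\end{lemma}

\begin{proof}
For the direction update of Variant~1, take $Z_D=(T,\norm X)$. In the other cases, $|L|<\infty$ and $a$ is a density point of $L$ almost surely, which gives the first claim. The joint law of $(t,\ell,H,a,b)$ is
\[
\ind_{H\cap L}(a)\,\ind_{H\cap L}(b)\,\dd a\,\dd b\,\mathfrak m(\dd H)\,\dd t\,\dd\ell ,
\]
so we can take $Z_K=(t,\ell,H)$.
\end{proof}

\section{Proofs}\label{app:proofs}

We write $\lesssim$ for inequalities up to a constant. The constant may depend on $d$, $\varrho$ and parameters that have been fixed, but not on the function $f$. Norms of functions are $L^2$-norms.

Realize $(T,X)$, $Z_D$ and $Z_R$ on one probability space, and identify $f\in L^2(\nu)$ with $f(X)$. Let $P_1,P_2,P_3,P_4$ be the conditional expectations given $Z_R$, $(T,X)$, $Z_D$ and $X$, respectively. By Lemma~\ref{lem:aug}, $R=P_2P_1$ and $D=P_2P_3$ on $L^2(\pi)$. Hence, on $L^2(\nu)$,
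\[
Q=P_4P_3P_2P_1,\qquad Q^*=P_4P_1P_2P_3 .
\]
Define
\[
\En(f):=\norm{f-P_1f}^2+\norm{f-P_3f}^2=\frac12\sum_{K\in\{D,R\}}\E\big(f(X)-f(X_K)\big)^2 .
\]

\begin{lemma}\label{lem:proj}
For $S\in\{Q,Q^*\}$ and $f\in L^2(\nu)$, both $\norm{f-Sf}^2$ and $\En(f)$ are at most $4(\norm f^2-\norm{Sf}^2)$.
\end{lemma}

\begin{proof}
Let $f=g_0,g_1,\dots,g_4=Sf$ be the successive projections. By Pythagoras, $\Delta:=\norm f^2-\norm{Sf}^2=\sum_i\norm{g_i-g_{i-1}}^2$. Thus $\norm{f-g_i}^2\le i\Delta$. One of $g_1,g_3$ lies in the range of $P_1$ and the other in the range of $P_3$, so $\En(f)\le\Delta+3\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Lemma~\ref{lem:aug} gives $\pi DR=\pi$. So $\nu Q=\nu$ and almost every point is admissible.

Now start from any $x\in G$. By \eqref{eq:sphere} and \eqref{eq:s}, the pair $(t,\theta')$ has a sub-probability density with respect to $\dd t\,\sigma(\dd\theta')$. Given this pair, $r'$ has a Lebesgue density and satisfies $p(r'\theta')>t$. So the law of $(t,r'\theta')$ is absolutely continuous with respect to $\pi$, and $Q(x,\cdot)\ll\nu$.

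If $\varrho$ is lower semicontinuous, all slices are open. The direction update is then defined and terminates. Since $(t,\theta')$ has a density, the radial slice has finite measure almost surely. It contains $r$ as an interior point, so the radius update is defined and terminates too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Theorem~\ref{thm:inv} shows that (i) implies (ii).

\emph{(iii) implies (i).} Let $f\in L^2(\nu)$ with $Qf=f$. Then $\En(f)=0$ by Lemma~\ref{lem:proj}. In Variants 2 and 3 the angle has density at least $1/(2\pi)$ on the slice. By \eqref{eq:sphere}, the law of $\theta'$ therefore dominates a positive multiple of $\sigma$ on $\{\theta':p(r\theta')>t\}$. This is also true in Variant~1. Hence $f(x)=g(\norm x)$ almost everywhere on $G$, for some Borel function $g$.

Two points of a radial slice with $|r-r'|<w$ have no grid point between them with positive probability, and then $s(r,r')>0$. For exact draws, $s$ is always positive. So $g(r)=g(r')$ for almost all $(r,r',\theta)$ with $|r-r'|<w$ and $\varrho(r\theta)\varrho(r'\theta)>0$. Applying (iii) to the sets $E=\{g>c\}$ shows that $f$ is constant.

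It follows that the closure of the range of $\mathrm{Id}-Q^*$ is $\ker(\mathrm{Id}-Q)^\perp=L^2_0(\nu)$. For any $f\in L^2(\nu)$, Lemma~\ref{lem:proj} gives
\[
\norm{Q^{*n}(\mathrm{Id}-Q^*)f}^2\le4\big(\norm{Q^{*n}f}^2-\norm{Q^{*(n+1)}f}^2\big)\longrightarrow0 .
\]
Thus $Q^{*n}h\to\nu(h)$ for all $h\in L^2(\nu)$. Since $Q^*$ is a contraction of $L^1(\nu)$, the same holds in $L^1(\nu)$ for all $h\in L^1(\nu)$. For admissible $x$, take $h=\dd Q(x,\cdot)/\dd\nu$. Then $\nu(h)=1$ and $Q^{*n}h$ is the density of $Q^{n+1}(x,\cdot)$.

\emph{(ii) implies (iii).} Suppose that $0<\nu(\norm x\in E)<1$ and that the integral in \eqref{eq:conn} vanishes. Consider the sets $\{r\in E:\varrho(r\theta)>0\}$ and $\{r\notin E:\varrho(r\theta)>0\}$. If $w=\infty$, one of them is null for almost every $\theta$.

If $w<\infty$, then for almost every $\theta$ the supports of Lebesgue measure restricted to the two sets are at distance at least $w$. Between a point of one support and a point of the other there is an open interval of length at least $w$ that meets neither. For almost every offset, this interval contains a grid point at which $\varrho$ vanishes, and stepping-out stops there.

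In either case the stationary chain almost surely never enters or leaves $A=\{\norm x\in E\}$. So $Q^n(x,A)=1>\nu(A)$ for all $n$ and almost every $x\in A$, contradicting (ii).
\end{proof}

From now on $\varrho$ is regular. The next lemma shows that $\En$ controls dilations and moves of bounded length.

\begin{lemma}\label{lem:comp}
For fixed $\Lambda>1$ and $M>0$, and all $f\in L^2(\nu)$,
\begin{align}
\int_{\R^d}\int_{1/\Lambda}^1\big(f(x)-f(\lambda x)\big)^2\min_{[\lambda x,x]}\varrho\;\dd\lambda\,\dd x&\lesssim\En(f),\label{eq:dil}\\
\iint_{\norm{x-x'}\le M}\big(f(x)-f(x')\big)^2\inf_{B(x,3M)}\varrho\;\dd x\,\dd x'&\lesssim\En(f).\label{eq:loc}
\end{align}
\end{lemma}

\begin{proof}
The variable $Z_D$ of Variant~1 is a function of that of Variant~2. So $\En$ is at least as large for Variant~1 as for Variant~2, and it suffices to treat Variants 2 and 3.

On a line, view $f$ and $p$ as functions of the position, and put $e(a)=\int_L s(a,b)(f(a)-f(b))^2\,\dd b$. If $[a,a']\subset L$, then $s(a,\cdot)=s(a',\cdot)$ is a probability density, so
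\[
(f(a)-f(a'))^2\le2e(a)+2e(a').
\]
Let $k\ge0$ be symmetric with $\sup_a\int k(a,a')\,\dd a'\le1$; it may depend on $\ell$. Multiplying by $k$ and integrating over $a,a',t,\ell$ gives
\begin{equation}\label{eq:line}
\iiint k(a,a')\,(f(a)-f(a'))^2\min_{[a,a']}p\;\dd a\,\dd a'\,\dd\ell\le8\,\En(f).
\end{equation}

On rays, take $k(r,r')$ proportional to $\ind_{\{1/\Lambda\le r'/r\le\Lambda\}}/\max(r,r')$. With $r'=\lambda r$ this gives \eqref{eq:dil}, since $r^{d-1}\min\varrho\le\Lambda^{d-1}\min p$ on the segment.

On circles, take $k=\ind_{\{|a-a'|\le\omega_r\}}/(2\omega_r)$ with $\omega_r\in(0,\pi]$. The position $a$ is uniform and independent of $(\theta,y)$. For $\omega\le\pi$ we have $a+\omega<2\pi$ with probability at least $1/2$. In the notation of \eqref{eq:sphere} we obtain
\begin{equation}\label{eq:arc}
\iiint\frac1{\omega_r}\int_0^{\omega_r}\big(f(r\theta)-f(r\theta')\big)^2\min_{\rm arc}p\;\dd\omega\,\dd y\,\sigma(\dd\theta)\,\dd r\lesssim\En(f).
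\end{equation}

For \eqref{eq:loc}, join $x=r\theta$ to $x'=r'\theta'$ by the arc from $r\theta$ to $r\theta'$, followed by a radial segment. We have $|r-r'|\le M$ and
\[
(f(x)-f(x'))^2\le2\big(f(r\theta)-f(r\theta')\big)^2+2\big(f(r\theta')-f(r'\theta')\big)^2 .
\]
Let $r\ge2M$. The angle between $\theta$ and $\theta'$ is at most $\omega_r:=2M/r$, and the path stays in $B(x,3M)$. The weight in polar coordinates therefore satisfies
\[
(rr')^{d-1}\inf_{B(x,3M)}\varrho\lesssim r^{d-1}\min_{\rm path}p .
\]
For the first term, integrate out $r'$, use $r^{d-1}\sin^{d-2}\omega\lesssim1/\omega_r$, and apply \eqref{eq:arc}. For the second, integrate out $\theta$, which ranges over a cap of measure $\lesssim r^{1-d}$. Then apply \eqref{eq:line} with $k=\ind_{\{|r-r'|\le M\}}/(2M)$.

If $r<2M$, all points involved lie in $B(0,5M)$, where $\varrho$ is bounded above and away from zero. The weight is then $\lesssim\min(r,r')^{d-1}\lesssim\min_{\rm path}p$. The same two inequalities apply, now with $\omega_r=\pi$.
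\end{proof}

\begin{lemma}\label{lem:transport}
Let $\nu_0$ be a measure with $\dd\nu_0/\dd\nu$ bounded away from $0$ and $\infty$. Let $\eta$ be a measure on $\R^d\times\R^d$ whose first marginal is at least $\nu_0$ outside a ball $B$, and whose second marginal is at most $\beta\nu_0$ with $\beta<1$. If $\int(f(x)-f(x'))^2\,\dd\eta\lesssim\En(f)$ on $L^2(\nu)$, then \eqref{eq:G} holds.
\end{lemma}

\begin{proof}
Subtract from $f$ its Lebesgue mean over $B$. By \eqref{eq:loc}, with $M$ the diameter of $B$, we have $\norm{f\ind_B}_{\nu_0}\lesssim\En(f)^{1/2}$. Minkowski's inequality in $L^2(\eta)$ gives
\[
\norm{f\ind_{B^c}}_{\nu_0}\le\sqrt\beta\,\norm f_{\nu_0}+C\,\En(f)^{1/2}.
\]
Hence $\operatorname{Var}_\nu f\lesssim\En(f)$. By Lemma~\ref{lem:proj}, the norm of $Q$ on $L^2_0(\nu)$ is at most some $\kappa_0\in(0,1)$.

Fix $x=r\theta\ne0$ and a small $\varepsilon>0$. Constants may now depend on $x$. We discard three events from the first iteration, each of probability $O(\varepsilon)$.

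First discard $\{t>p(x)-\varepsilon\}$. As $p$ is locally Lipschitz, the slice then contains a cap of angular radius $\gtrsim\varepsilon$ around $\theta$. In Variant~1, $\theta'$ has density $\lesssim\varepsilon^{1-d}$. In the other variants the angle has density $\lesssim1/\varepsilon$ by \eqref{eq:interval}, and we discard $\{|\sin\omega|<\varepsilon^2\}$. By \eqref{eq:sphere}, the remaining part of the law of $(t,\theta')$ has density $\lesssim\varepsilon^{-2d}$ in all variants. So we can also discard $\{t>p(r\theta')-\varepsilon^{2d+1}\}$. The radial slice then contains an interval of length $\gtrsim\varepsilon^{2d+1}$ around $r$, and $r'$ has density $\lesssim\varepsilon^{-2d-1}$ by \eqref{eq:interval}.

Thus $Q(x,\cdot)$ is the sum of a measure of mass $O(\varepsilon)$ and a measure with $\nu$-density $O(\varepsilon^{-4d-1})$. Consequently
\[
\norm{Q^{n+1}(x,\cdot)-\nu}_{\mathrm{tv}}\lesssim\varepsilon+\varepsilon^{-4d-1}\kappa_0^n .
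\]
Take $\varepsilon=\kappa^n$ with $\kappa=\kappa_0^{1/(4d+2)}$.
\end{proof}

For the converse statements we need a lower bound on the flow across large spheres. Since $Q$ need not be reversible, we derive it directly from a drift condition.

\begin{lemma}\label{lem:flow}
If $Q$ is geometrically ergodic, then $F(r)\lesssim\Pb(\norm X\ge r>\norm{X_R})$ uniformly in $r\ge1$.
\end{lemma}

\begin{proof}
By Theorems~\ref{thm:inv} and~\ref{thm:conv}, $Q$ is a $\nu$-irreducible aperiodic Markov kernel on $G$. For such a kernel, geometric ergodicity implies the following \cite[Theorem~15.0.1]{MT}, \cite[Proposition~2.1]{RR97}. There are an almost everywhere finite function $V\ge1$, a set $B$, a probability measure $\mu$, an integer $n\ge1$ and constants $\lambda\in(0,1)$, $b,c>0$ with
\[
QV\le\lambda V+b\ind_B,\qquad Q^n(x,\cdot)\ge c\mu\quad(x\in B).
\]
Let $f$ be bounded with $\mu(f)=0$. For the stationary chain, the triangle inequality over its $2n$ updates gives
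\[
c\,\norm{f\ind_B}^2\le\E\big(f(X_0)-f(X_n)\big)^2\lesssim\En(f).
\]

Put $V_0=V(X)$ and $V_i=P_iV_{i-1}$. Since $V_4=QV(X)$ is almost surely finite, so are all $V_i$. The ratios $Y_i=V_{i-1}/V_i$ satisfy $P_iY_i=1$, and their product is at least $1/\lambda$ on $\{X\notin B\}$. Let $N=4\lambda^{-1/4}$. By the inequality of arithmetic and geometric means, $\sum_{i=1}^4\min(Y_i,N)\ge N$ on that event. Moreover,
\[
\norm{f\min(Y_i,N)^{1/2}}\le\norm{(P_if)\,Y_i^{1/2}}+\sqrt N\,\norm{f-P_if}\le\norm f+\sqrt{N\En(f)} .
\]
Squaring and summing yields $\norm{f\ind_{B^c}}\le\lambda^{1/8}\norm f+2\En(f)^{1/2}$.

Therefore $\operatorname{Var}_\nu f\lesssim\En(f)$ for all bounded $f$. Take $f=\ind_{\{\norm x\ge r\}}$. Its variance is at least $(1-F(1))F(r)$. The direction update does not change $f$, so $\En(f)$ is the probability in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
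(a) Choose $\Lambda>1$ with $C\Lambda^{-\delta}\le1/2$. Let $\eta$ be the distribution of $(x,\lambda x)$, where $x$ follows $\nu$ restricted to $\{\norm x\ge2\Lambda\}$ and $\lambda$ is uniform on $[1/(2\Lambda),1/\Lambda]$. For fixed $\lambda$, the density of the second coordinate at $\lambda x$ is
\[
\lambda^{-d}\varrho(x)\le C\lambda^\delta\varrho(\lambda x)\le\tfrac12\varrho(\lambda x).
\]
Also $\varrho(x)\le C\min_{[\lambda x,x]}\varrho$ by \eqref{eq:R}. So \eqref{eq:dil} and Lemma~\ref{lem:transport} give \eqref{eq:G}.

(b) Let $r\ge1$ and $I_n=[2^nr,2^{n+1}r)$. By the symmetry of $s$, its integral over $(L\cap I_n)\times(L\cap(0,r))$ is at most $r$. The integral vanishes unless $t<\sup_{a\in I_n}p(a\theta)$. By \eqref{eq:M}, this supremum is $\lesssim p(a'\theta)$ for every $a'\in I_{n-1}$. Hence, for $n\ge0$,
\[
\Pb(\norm X\in I_n,\ \norm{X_R}<r)\le r\int\sup_{a\in I_n}p(a\theta)\,\sigma(\dd\theta)\lesssim2^{-n}\,\nu(\norm x\in I_{n-1}).
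\]
Sum over $n$ and use Lemma~\ref{lem:flow}. For a constant $C$ and all $N\ge1$ we get
\[
F(r)\le C\big(F(r/2)-F(2^Nr)\big)+C2^{-N}F(r).
\]
Fix $N$ with $C2^{-N}\le1/2$. Since $F(2^Nr)\le F(r)$, it follows that $F(2^Nr)\le\frac{2C}{1+2C}F(r/2)$. Iterating proves (b).

(c) By (a), only necessity remains. The two hypotheses show that, for each fixed $\Lambda$, we have $\varrho(x)\lesssim\varrho(x')$ whenever $q\le\norm x/\norm{x'}\le q\Lambda$. By (b), choose $\Lambda\ge2$ with $F(\Lambda r)\le F(r)/2$ for all $r\ge1$. Let $r=\norm x\ge1$ and $\lambda\ge2q^2$. Integrating over the shell $\lambda r/(2q)\le\norm{x'}\le\lambda r/q$ gives the first inequality in
\[
(\lambda r)^d\varrho(\lambda x)\lesssim F\Big(\frac{\lambda r}{2q}\Big)\lesssim\lambda^{-\delta}F(qr)
\le2\lambda^{-\delta}\,\nu(qr\le\norm{x'}<q\Lambda r)\lesssim\lambda^{-\delta}r^d\varrho(x).
\]
For $1\le\lambda\le2q^2$, inequality \eqref{eq:R} follows from \eqref{eq:M}.
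\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prod}]
Let $\tilde\alpha$ be any real number below $\alpha_j^\pm$. Integrating $h_j'/h_j$ shows that
\begin{equation}\label{eq:potter}
h_j(\lambda z)\ge\lambda^{-\tilde\alpha}h_j(z)\qquad\text{if $0<\lambda\le1$ and $\pm\lambda z$ is sufficiently large.}
\end{equation}
Each $z_j$ is Lipschitz and positively homogeneous. Apply \eqref{eq:potter} to the factors with large $|z_j(x)|$, and continuity and positivity to the others. This gives \eqref{eq:M} and, for every fixed $M$,
\begin{equation}\label{eq:inward}
\varrho_0(x)\lesssim\inf_{B(\lambda x,M)}\varrho_0\qquad\text{for all }x\in\R^d,\ \lambda\in[1/4,1/2].
\end{equation}
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{thm:radial}(b).

\emph{(iii) implies (iv).} Suppose $\alpha(u)\le\dim V(u)$. Let $v$ range over a narrow open cone around $u$ within $V(u)$, and let $b\perp V(u)$ with $\norm b\le1$. If $z_j(u)=0$, then $z_j(v+b)=z_j(b)$ is bounded. Otherwise, for large $\norm v$, the value $z_j(v+b)$ has the sign of $z_j(u)$ and size comparable to $\norm v$. For any $\varepsilon>0$ and large $\norm v$ we obtain
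\[
\norm{v+b}^\varepsilon\varrho_0(v+b)\gtrsim\norm v^{\varepsilon}\norm v^{-\alpha(u)-\varepsilon}\ge\norm v^{-\dim V(u)} .
\]
The integral of this over $v$ and $b$ diverges, so (iii) fails.

\emph{(iv) implies (i).} We construct a transport that contracts the large $z_j$ and fixes the small ones. We then average over the scale separating large from small.

For $\tau\in\{-1,0,1\}^m$ let $V_\tau=\{x:z_j(x)=0\text{ whenever }\tau_j=0\}$. Let $d_\tau$ be its dimension and $\Pi_\tau$ the orthogonal projection onto it. Call $\tau$ \emph{realized} if it is the sign pattern of $(z_j(u))_j$ for some $u\ne0$. By (iv), the zero pattern is not realized, so $\max_j|z_j|$ is a norm. Also by (iv), there are $\delta>0$ and real numbers $\tilde\alpha_j^\pm<\alpha_j^\pm$ such that
\begin{equation}\label{eq:count}
\sum_{j:\,\tau_j\ne0}\tilde\alpha_j^{\tau_j}\ge d_\tau+2\delta\qquad\text{for every realized }\tau.
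\end{equation}
Fix an integer $K>m$ with $\beta:=2^{-\delta}K/(K-m)<1$. We choose $1=M_1<\dots<M_{K+1}$ successively, each sufficiently large in terms of the previous one. For $k\le K$ put
\begin{align*}
U_{k,\tau}&=\{x:\ |z_j(x)|\le M_k\text{ if }\tau_j=0,\quad\tau_jz_j(x)>M_k\text{ otherwise}\},\\
U'_{k,\tau}&=\{x:\ |z_j(x)|\le M_k\text{ if }\tau_j=0,\quad\tau_jz_j(x)>M_{k+1}\text{ otherwise}\}.
\end{align*}
For fixed $k$, the sets $U_{k,\tau}$ are disjoint. For $\tau\ne0$ and $\lambda\in[1/4,1/2]$ define the linear map
\[
\Phi x=\Phi_{\tau,\lambda}x:=x-(1-\lambda)\Pi_\tau x=\lambda x+(1-\lambda)(x-\Pi_\tau x).
\]
Its determinant is $\lambda^{d_\tau}$.

\emph{Marginals.} Let $x\in U'_{k,\tau}$. Since $\max_{j:\tau_j=0}|z_j|$ is a norm on $V_\tau^\perp$, we have $\norm{x-\Pi_\tau x}\le C_0M_k$, where $C_0$ depends only on the $z_j$. For $M_{k+1}$ large, $\Pi_\tau x$ therefore has sign pattern $\tau$, so $\tau$ is realized. Moreover,
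\[
z_j(\Phi x)=z_j(x)\quad\text{if }\tau_j=0,\qquad
\frac{z_j(\Phi x)}{z_j(x)}=\lambda+O\Big(\frac{M_k}{M_{k+1}}\Big)\quad\text{otherwise.}
\]
By \eqref{eq:potter} and \eqref{eq:count}, we can take $M_{k+1}$ so large that, for all these $x$, $\tau$ and $\lambda$,
\[
\Phi x\in U_{k,\tau}\qquad\text{and}\qquad\varrho_0(\Phi x)\ge\lambda^{-d_\tau-\delta}\varrho_0(x).
\]
Put $\nu_0=\varrho_0\,\dd x$. The image of $\nu_0|_{U'_{k,\tau}}$ under $\Phi$ is then at most $2^{-\delta}\nu_0|_{U_{k,\tau}}$.

Let $\eta_{k,\tau}$ be the distribution of $(x,\Phi_{\tau,\lambda}x)$, where $x$ follows $\nu_0|_{U'_{k,\tau}}$ and $\lambda$ is uniform on $[1/4,1/2]$. Set
\[
\eta=\frac1{K-m}\sum_{k=1}^K\sum_{\tau\ne0}\eta_{k,\tau}.
\]
Its second marginal is at most $\beta\nu_0$. Now let $\max_j|z_j(x)|>M_{K+1}$. For at least $K-m$ values of $k$, no $|z_j(x)|$ lies in $(M_k,M_{k+1}]$. For each such $k$, the point $x$ lies in some $U'_{k,\tau}$ with $\tau\ne0$. So the first marginal is at least $\nu_0$ outside a ball.

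\emph{Energy.} Fix $k$ and $\tau$, and split $f(x)-f(\Phi x)$ at the point $\lambda x$. The integral of $(f(x)-f(\lambda x))^2$ is $\lesssim\En(f)$ by \eqref{eq:M} and \eqref{eq:dil}. With $M=C_0M_k$ we have $\norm{\Phi x-\lambda x}\le M$. Averaging over an intermediate point $x'\in B(\lambda x,M)$ gives
\[
\big(f(\lambda x)-f(\Phi x)\big)^2\lesssim\int_{B(\lambda x,2M)}\big(f(\lambda x)-f(x')\big)^2\dd x'+\int_{B(\Phi x,2M)}\big(f(\Phi x)-f(x')\big)^2\dd x' .
\]
By \eqref{eq:inward}, $\varrho_0(x)\lesssim\inf_{B(\lambda x,7M)}\varrho$, and this ball contains $B(\lambda x,6M)$ and $B(\Phi x,6M)$. Multiply by $\varrho_0(x)$ and integrate over $x\in U'_{k,\tau}$. Change variables to $\lambda x$ in the first term and to $\Phi x$ in the second; both determinants are at least $4^{-d}$. Inequality \eqref{eq:loc}, with $2M$ in place of $M$, bounds both terms by a multiple of $\En(f)$, uniformly in $\lambda$. Lemma~\ref{lem:transport} now gives \eqref{eq:G}.
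\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:funnel}]
Convergence follows from Theorems~\ref{thm:inv} and~\ref{thm:conv}. Let $A=\{\norm x^2\ge e^S\}$. By Lemma~\ref{lem:flow}, it suffices to show that $\Pb(X_R\notin A\mid X\in A)\to0$ as $S\to\infty$.

\emph{The law of $X$ given $A$.} Write $x=(v,\bar x)$ and $W=\norm{\bar x}^2e^{-v}/2$. Under $\nu$, the variables $v\sim\mathcal N(0,9)$ and $W\sim\mathrm{Gamma}((d-1)/2,1)$ are independent. Put $U=\log\norm{\bar x}^2=v+\log(2W)$, and first condition on $\{U>S\}$. For large $S$ this event has probability at least $e^{-S^2}$, so $\{2W>e^S\}$ is negligible in comparison.

The conditional density of $W$ is proportional to $W^{(d-3)/2}e^{-W}\Psi(S-\log(2W))$, where $\Psi(u)=\Pb(v>u)$. For $u\ge0$,
\[
e^{-u^2/18}/(1+u)\lesssim\Psi(u)\le e^{-u^2/18}.
\]
So on $\{2W\le e^S\}$ the unnormalized density is at most $e^{-S^2/18}\,2^{S/9}\,W^{S/9+(d-3)/2}e^{-W}$. On $\{1\le W\le S\}$ it is at least $e^{-O(\log^2S)}$ times this expression. A Gamma variable of shape $S/9+O(1)$ deviates from $S/9$ by a fixed fraction with probability exponentially small in $S$. Hence $W/S\to1/9$ in probability.

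Given $W$, the variable $v$ is a Gaussian conditioned to exceed $S-\log(2W)=(1+o(1))S$, and $U-S$ is its overshoot. So $v/S\to1$, and $S(U-S)$ converges in law to an exponential variable of mean $9$.

For large $S$ we have
\[
\{U>S\}\subset A\subset\{U>S-e^{-S/2}\}\cup\{|v|>S^2\}.
\]
The overshoot limit at level $S-e^{-S/2}$ therefore gives $\nu(U>S)/\nu(A)\to1$. So the same three limits hold given $A$.

\emph{The radius update.} Fix $\varepsilon\in(0,1)$. With conditional probability $1-O(\varepsilon)-o(1)$ we have $W=(1+o(1))S/9$, $v=(1+o(1))S$ and $U-S\ge3\varepsilon/S$. For such $x$, a point $\lambda x\notin A$ must have $\lambda\le1-\varepsilon/v$. With $h=(1-\lambda)v$,
\begin{equation}\label{eq:funnel}
\log\frac{p(\lambda x)}{p(x)}=(d-1)\log\lambda+\frac{(1-\lambda^2)v^2}{18}+\frac{(d-1)h}2-W(\lambda^2e^h-1).
\end{equation}

If $1/2\le\lambda\le1-\varepsilon/v$, then $h\ge\varepsilon$ and $\lambda^2e^h\ge e^{h(1-4/v)}$. If $e^{-v/8}\le\lambda\le1/2$, then $v/2\le h\le v$ and $\lambda^2e^h\ge e^{v/4}$. In both cases $\lambda^2e^h-1\ge(1+\varepsilon/3)h$ for large $S$. Thus \eqref{eq:funnel} is at most
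\[
h\big(v/9+d/2-(1+\varepsilon/3)W\big)\le-\varepsilon^2S/30 .
\]
The ratio $T/p(X)$ is uniform on $(0,1)$ and independent of $X$. So with probability $1-o(1)$, the slice contains no point $\lambda x$ with $e^{-v/8}\le\lambda\le1-\varepsilon/v$.

For $1-S^{-3}\le\lambda\le1$, expression \eqref{eq:funnel} is at least $-O(1/S)$. So with probability $1-o(1)$, the slice contains this whole segment. By \eqref{eq:interval}, the update then selects $\lambda<e^{-v/8}$ with probability at most $S^3e^{-v/8}=o(1)$.

Altogether, $\limsup_{S\to\infty}\Pb(X_R\notin A\mid X\in A)=O(\varepsilon)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
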